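# Don't Count Your Chickens Before They Hatch: Sharp Limits for Tukey Median Projection on Unseen Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Tukey Median Projection (TMP) removes a binary attribute from an embedding in $\mathbb R^d$ by projecting along the difference of two class medians. On the labelled points, it forces every linear classifier to an error of at least $1/(d+1)$. We determine how much of this guarantee survives on unseen data, given $m\ge d\ln^2 d$ independent samples per class and $d\to\infty$. In the worst case over distributions and over the choice among tied medians, the guarantee is exactly zero up to a sharp threshold at $m\sim d^2/2$. For $m\sim\lambda d^2\ln d$ it is $(F+o(1))/d$, where $F\in(0,1)$ solves $F-1-\ln F=1/(2\lambda)$. No way of breaking ties avoids a quadratic number of labels. For a constant $c>0$ and $m\le cd^2$, there are distributions on which, with high probability, every Tukey median leaves an error of at most $e^{-cd^2/m}/d$, while Mean Projection forces an error of at least $1/(2d)$.

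## 1 Introduction

Embedding spaces often encode attributes, such as gender, that a downstream system should not use. A projection that removes such an attribute is computed from a list of labelled words and then applied to the whole vocabulary. Its value therefore depends on how well it treats words that were never labelled.

Haghighatkhah et al. (2022) proposed two methods that need just one projection. **Mean Projection (MP)** merges the means of the two classes, and **Tukey Median Projection (TMP)** merges their Tukey medians. They proved that, with $m$ points per class, every linear classifier makes at least $m/(d+1)$ mistakes after TMP. They also showed that no single projection can always force more than $\lceil m/d\rceil$ mistakes. Their theorem counts mistakes on the points from which the projection was computed, whereas guarding is normally evaluated on held-out words.

In this paper we ask how far the theorem extends to unseen data. Suppose that the labelled points are drawn independently, that $m\ge d\ln^2d$, and that $d$ is large. We show the following.

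1. If TMP may use any Tukey median, as its definition allows, then it has **no guarantee at all** for $m\le(\frac12-\varepsilon)d^2$: the error on unseen data can be arbitrarily small. The constant $\frac12$ is optimal.
2. In the same setting, a guarantee of order $1/d$ takes $\Theta(d^2\log d)$ labels. We find the asymptotically exact guarantee at this scale. For example, recovering half of the original bound takes about $2.59\,d^2\ln d$ labels.
3. However ties are broken, TMP needs $\Omega(d^2)$ labels. With fewer, its error on unseen data can be smaller than that of MP by a factor exponential in $d^2/m$.

For orientation, the word lists of Haghighatkhah et al. have $d=300$ and $7500=d^2/12$ words per class.

## 2 Related Work

Linear removal methods include INLP (Ravfogel et al., 2020), MP and TMP (Haghighatkhah et al., 2022), and LEACE (Belrose et al., 2023). Kaleem (2026) and Aimoldin et al. (2026) study how much of a mean shift remains when the eraser is fitted to a finite sample. In Kaleem's Gaussian model with fixed class separation, the required number of labels is linear in $d$. The Tukey median also behaves well on contaminated Gaussian samples of size linear in $d$ (Chen et al., 2018). The appeal of the TMP guarantee, however, is that it assumes nothing about the data.

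For arbitrary distributions, the closest work concerns approximate centerpoints. Algorithms from Clarkson et al. (1996) to da Fonseca and Dutta (2026) find a deep point of a random sample and then transfer its depth to the full data. The bounds on relative approximations of Li et al. (2001) and Har-Peled and Sharir (2011) show that $O(d^2\log d)$ samples suffice to transfer depth of order $1/d$. Our positive result sharpens this with two standard tools: the ghost sample of Vapnik and Chervonenkis (1971) and the counting method of Clarkson and Shor (1989).

Our main contribution is the matching examples. Kupavskii et al. (2016) proved that $\varepsilon$-nets for halfspaces can need $\Omega(\frac d\varepsilon\log\frac1\varepsilon)$ points. Such bounds exhibit one badly sampled halfspace, but depth is a minimum over many halfspaces and can behave better. For instance, a fixed point of depth $\alpha$ lies in the convex hull of $O(d/\alpha)$ samples with probability at least $\frac12$, without a logarithm (Hayakawa et al., 2023). We need a point that is shallow in the population and yet the deepest point of the sample.

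Three ideas in our examples come from elsewhere. Exponentially stretched coordinates, which turn convexity into comparisons of coordinates, are used by Bukh et al. (2011). Our families of incomparable points resemble the configurations with many empty boxes of Alon et al. (1985). Finally, the mean of a few random vectors is more correlated with those vectors than with fresh ones, a fact that underlies tracing attacks (Dwork et al., 2015).

## 3 Projections on Unseen Data

The two classes are probability distributions $\mu^+$ and $\mu^-$ on $\mathbb R^d$. We observe multisets $P^+$ and $P^-$ of $m$ independent samples from each. Throughout, $m=m(d)\ge d\ln^2d$, and *with high probability* means with probability tending to $1$ as $d\to\infty$.

A linear classifier assigns one label to an open or closed halfspace and the other label to its complement. Constant classifiers are also allowed. Let $x_w$ be the orthogonal projection of $x$ along $w$, with $x_0=x$. The **error** forced by $w$ is
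$$\operatorname{err}(w)=\inf_C\ \Big(\mu^+\{x:C(x_w)=-1\}+\mu^-\{x:C(x_w)=+1\}\Big),$$
where $C$ ranges over linear classifiers. Larger is better: the value $1$ means that no classifier beats a constant one. For the empirical distributions, $m\cdot\operatorname{err}(w)$ is the number of misclassifications studied by Haghighatkhah et al.

### 3.1 Tukey Median Projection (TMP)

The *Tukey depth* of a point $q$ in a multiset $P$ is the least number of points of $P$ in a closed halfspace containing $q$. A *Tukey median* is a point of maximum depth. By the centerpoint theorem, this depth is at least $\lceil |P|/(d+1)\rceil$ (Matoušek, 2002). TMP takes Tukey medians $\tau^\pm$ of $P^\pm$ and projects along $\tau^+-\tau^-$. MP does the same with the means.

We define the **held-out guarantee** $G(d,m)$ as the supremum of all $\alpha\ge0$ with the following property. For every pair $\mu^\pm$, with probability at least $\frac12$, all choices of Tukey medians give $\operatorname{err}(\tau^+-\tau^-)\ge\alpha$. Any other fixed probability in $(0,1)$ leads to the same results.

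### 3.2 The Held-Out Guarantee

Let $h(x)=x-1-\ln x$, which decreases from $\infty$ to $0$ on $(0,1]$. For $0<\lambda<\infty$ define $F(\lambda)\in(0,1)$ by
$$h(F(\lambda))=\frac1{2\lambda},$$
and set $F(0)=0$ and $F(\infty)=1$. Table 1 gives our results on $G$. The appendices contain the formal statements and proofs.

| Labels per class | Held-out guarantee $G(d,m)$ |
|---|---|
| $m\le(\frac12-\varepsilon)d^2$ | $0$ |
| $m/d^2\to a\in(\frac12,\infty)$ | between $d^{-1-1/(2a-1)-o(1)}$ and $d^{-1-1/\lfloor2a\rfloor+o(1)}$ |
| $m/(d^2\ln d)\to\lambda\in[0,\infty]$ | $(F(\lambda)+o(1))/d$ |

*Table 1: The guarantee for large $d$ and $m\ge d\ln^2d$ (Corollary 1). The two exponents in the middle row meet as $2a$ approaches any integer $j\ge2$ from below.*

**Analysis.** TMP can fail only if some halfspace of small probability $\alpha$ contains about $m/d$ labelled points. By the Upper Bound Theorem for polytopes, there are roughly $\alpha^{-d/2}$ essentially different halfspaces of that probability. Each receives $m/d$ points with probability roughly $\exp(-\frac md\,h(\alpha d))$. Balancing these quantities gives the lower bounds on $G$ in Table 1. This argument hardly uses that $\tau^\pm$ are medians, so one might expect it to be wasteful. The next section shows that it gives both the correct threshold and the correct function $F$.

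## 4 Hard Distributions

In both constructions $\mu^-$ is concentrated at the origin and $\mu^+$ has finite support in a hyperplane. The depth of a point is then the number of sample vectors that must be deleted before the point stops being a nonnegative combination of the rest.

### 4.1 A Median That Memorizes

We use about $d/2$ curves. Each owns two coordinates, one of which grows exponentially along the curve while the other shrinks. A vector $y$ can therefore dominate exactly one chosen point on each curve. Most of the remaining probability lies on the coordinate directions, which fill the gap between any chosen point and $y$. Consequently, a single surviving copy of any chosen point suffices to generate $y$, and the multiplicities of the chosen points add up.

**Analysis.** If the curves have very many points, choosing one sampled point per curve supports depth up to about $d/2$, although the chosen points have negligible probability. This reaches $m/d$ as long as $m$ is below about $d^2/2$. For larger $m$ we choose the most frequent point on each curve, and its multiplicity produces the function $F$. A small fraction of additional coordinates caps the depth of all points at exactly the depth of $y$, which makes $y$ a true Tukey median (Appendix B).

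### 4.2 When Every Median Fails

The first construction has many medians, and a careful implementation might avoid the bad ones. In the second, a small fraction of the points carry random sign vectors. The other points can correct the sum of these vectors, but only by a bounded amount.

**Analysis.** The correction is large enough to compensate for deleting a few sign vectors, so their sample mean yields a deep point. It is too small to cancel any convex combination of them. Every deep point therefore retains a direction that is peculiar to the sample, and fresh points almost never reach that far in this direction (Appendix C).

## 5 Conclusion

On the labelled points, the guarantee of TMP is nearly optimal for every sample size. On unseen data, with arbitrary tie-breaking, it first becomes positive at about $d^2/2$ labels and regains its order at $\Theta(d^2\log d)$ labels. Better tie-breaking can save at most a logarithmic factor. With fewer labels, maximizing depth can be far worse than taking the mean.

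## 6 Limitations

**Worst-case data.** Our examples depend on $m$, contain repeated points and use coordinates of very different sizes. The results are asymptotic and do not predict the behaviour of TMP on any particular embedding.

**Remaining gaps.** The exponents in the middle row of Table 1 do not agree for general $a$. We also do not know whether some tie-breaking rule achieves error $\Omega(1/d)$ with $O(d^2)$ labels.

**Other methods.** Our examples limit TMP and its constant-factor approximations. They are not lower bounds for all projection methods.

## 7 Ethics

A guarantee on the labelled words can be mistaken for protection of everything a system later processes. Our results show that, for TMP, the former need not imply the latter. Claims that an attribute has been removed should be checked on data that played no part in choosing the projection.

## A The Guarantee on Unseen Data

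Write $D_\mu(q)$ for the infimum of $\mu(H)$ over closed halfspaces $H$ containing $q$. The first lemma is Theorem 1 of Haghighatkhah et al. (2022), stated for distributions.

**Lemma 1.** *For all $q^+,q^-\in\mathbb R^d$ we have $\operatorname{err}(q^+-q^-)\ge\min\{D_{\mu^+}(q^+),D_{\mu^-}(q^-)\}$.*

*Proof.* After the projection, a classifier gives $q^+$ and $q^-$ the same label, say $-1$. The set of points that receive this label contains a closed halfspace through $q^+$. Its $\mu^+$-measure is therefore at least $D_{\mu^+}(q^+)$. ∎

Next we need the Clarkson–Shor bound with explicit dependence on $d$. We use the Upper Bound Theorem in the following form: a $d$-polytope with at most $r$ vertices has at most $2\binom r{\lfloor d/2\rfloor}$ facets (Matoušek, 2002, Section 5.5).

**Lemma 2.** *Let $Z$ be a set of $N$ points in general position in $\mathbb R^d$, and let $1\le t\le N$. Halfspaces cut off at most $\big(30(1+t/d)\big)^d(N/t)^{d/2}$ subsets of $Z$ of size at most $t$.*

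*Proof.* We may assume $N>d$. Let $T$ be such a subset. The affine functions that are nonnegative on $T$ and nonpositive on $Z\setminus T$ form a pointed, full-dimensional cone. An extreme ray gives an oriented hyperplane through exactly $d$ points of $Z$. The set $T$ consists of the points strictly on its positive side, together with some of these $d$ points. Hence there are at most $2^dE$ subsets, where $E$ counts the oriented hyperplanes spanned by $Z$ with at most $t$ points strictly on the positive side.

Form $Z'\subseteq Z$ by keeping each point independently with probability $p=d/(t+d)$. For each of the $E$ hyperplanes, with probability at least $p^d(1-p)^t\ge p^de^{-d}$, we keep its $d$ points and no point on its positive side. In that case it supports a facet of the convex hull of $Z'$, unless $|Z'|=d$, when at most two oriented hyperplanes qualify. With $b=\lfloor d/2\rfloor$, taking expectations gives
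$$E\,p^de^{-d}\le2\binom Nb p^b\le2\Big(\frac Nt\Big)^b\frac{d^b}{b!}\le2e^d\Big(\frac Nt\Big)^{d/2}.$$
The claim follows from $2(2e^2)^d\le30^d$. ∎

**Lemma 3.** *Let $K\ge1$ and $1\le s\le m$ be integers, let $\alpha>0$, and suppose that $\rho=(1+1/K)\alpha m/s<1$. Draw $m$ independent points from any distribution $\mu$ on $\mathbb R^d$. The probability that some closed halfspace $H$ with $\mu(H)\le\alpha$ contains at least $s$ of them is at most*
$$2\Big(30\Big(1+\frac{(K+1)s}d\Big)\Big)^d\alpha^{-d/2}e^{-s\,h(\rho)}.\tag{1}$$

*Proof.* Put $N=\lceil Ks/\alpha\rceil$ and $t=(K+1)s$. Then $tm/N\le\rho s<s$, so $N>m$ and $N>t$. Also $N/t\le1/\alpha$. Draw $N$ independent points from $\mu$, and let the sample be indexed by an independent, uniformly random set $I\subseteq\{1,\dots,N\}$ of size $m$.

Before looking at $I$, perturb the $N$ points into general position. We can make the perturbation so small that every index set cut off by a halfspace can still be cut off.

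Suppose that $H$ exists, and choose it as a function of the sample. The number of the other $N-m$ points in $H$ is binomial with mean at most the integer $Ks$. It is therefore at most $Ks$ with probability at least $\frac12$. In that case, take a generic halfspace that cuts off the same indices among the perturbed points, and translate it until exactly $s$ indices of $I$ remain. It now cuts off a set $T$ with $|T|\le t$ and $|T\cap I|=s$.

For a fixed $T$ of size at most $t$, the variable $|T\cap I|$ is hypergeometric with mean at most $\rho s$. The Chernoff bound holds for sampling without replacement (Hoeffding, 1963) and gives $\Pr[|T\cap I|\ge s]\le e^{-s\,h(\rho)}$. A union bound over the sets counted in Lemma 2 proves (1). ∎

**Theorem 1.** *The following hold with high probability, uniformly over $\mu^\pm$ and simultaneously for all choices of Tukey medians.*

1. *If $m/d^2\to a\in(\frac12,\infty)$ and $\gamma>1+\frac1{2a-1}$ is fixed, then $\operatorname{err}(\tau^+-\tau^-)\ge d^{-\gamma}$.*
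2. *If $m/(d^2\ln d)\to\lambda\in(0,\infty]$ and $0<\beta<F(\lambda)$ is fixed, then $\operatorname{err}(\tau^+-\tau^-)\ge\beta/d$.*

*Proof.* Every closed halfspace containing a Tukey median contains at least $s=\lceil m/(d+1)\rceil$ sample points of its class. By Lemmas 1 and 3, it suffices to show that (1) tends to $0$.

For part 1, take $\alpha=d^{-\gamma}$ and $K=1$. Then $s=(a+o(1))d$ and $h(\rho)=(\gamma-1)\ln d+O(1)$. The logarithm of (1) is
$$\big(\gamma/2-a(\gamma-1)+o(1)\big)\,d\ln d.$$
The leading coefficient is negative by the choice of $\gamma$.

For part 2, take $\alpha=\beta/d$ and fix $K$ with $\rho_0=(1+2/K)\beta<F(\lambda)$. Then $\rho\le\rho_0$ for large $d$, and $s/(d\ln d)\to\lambda$. In particular $s/d\to\infty$. The logarithm of (1), divided by $s$, is thus at most
$$\frac1{2\lambda}-h(\rho_0)+o(1).$$
This is negative and bounded away from zero for large $d$, since $h(\rho_0)>h(F(\lambda))$. ∎

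## B A Median That Memorizes

We describe our examples by a distribution $\nu$ on $\mathbb R^d$ with finite support and a linear function $\varphi$ that is positive on the support. The class $\mu^+$ is the distribution of $x/\varphi(x)$ for $x\sim\nu$. The class $\mu^-$ is the point mass at the origin, so $\tau^-=0$.

Let $X$ be the sample from $\nu$, and let $\operatorname{cone}(X)$ be its set of nonnegative combinations. By the *depth* of a nonzero $y\in\operatorname{cone}(X)$ we mean the Tukey depth of $y/\varphi(y)$ in $P^+$. Every point of positive Tukey depth has this form.

**Lemma 4.** *The depth of $y$ is the least number of vectors whose deletion from $X$ leaves $y$ outside the cone of the rest. If $f$ is linear and $f(y)>0$, then the depth of $y$ is at most the number of $x\in X$ with $f(x)>0$, and $\operatorname{err}(y)\le\nu\{f>0\}$.*

*Proof.* Deleting all points in a closed halfspace containing $q$ leaves $q$ outside the convex hull of the rest. Conversely, if $q$ is outside the convex hull of the rest, some closed halfspace containing $q$ contains only deleted points. Within the hyperplane $\{\varphi=1\}$, convex combinations correspond to nonnegative combinations of the original vectors. This proves the first statement. Deleting the vectors with $f>0$ gives the bound on the depth.

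The function $f'=f-\frac{f(y)}{\varphi(y)}\varphi$ vanishes at $y$, so projecting along $y$ does not change its values. Assign the label $+1$ where $f'<0$ and the label $-1$ elsewhere. This is correct at the origin and at every $x/\varphi(x)$ with $f(x)\le0$. ∎

**Construction.** Fix $0<\varepsilon<\frac12$. Choose an integer $q\ge2$ such that, with $\eta=1/(8q)$,
$$(1+2\eta)(1+1/q)^2\le1+\varepsilon/2.$$
Let $L=\lfloor(d-2)/(2q+1)\rfloor$ and $k=qL$. For large $d$ we have $1<d/(2k)\le1+1/q$. Choose orthonormal vectors
$$u,\quad e_1,\dots,e_{2k},\quad a_0,\dots,a_L$$
in $\mathbb R^d$. Put $b=a_0+\dots+a_L$ and $\ell(i)=\lceil i/(2q)\rceil$. For a positive integer $M$ and $1\le c\le k$, *curve $c$* consists of the vectors
$$v_c(t)=u+d^{\,t}e_{2c-1}+d^{-t}e_{2c},\qquad t=1,\dots,M.$$
The distribution $\nu$ chooses one of the following types with probability proportional to its weight.

| Type | Range | Weight |
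|---|---|---|
| $e_i$ | $1\le i\le2k$ | $1$ |
| $e_i+a_{\ell(i)}$ | $1\le i\le2k$ | $2\eta$ |
| $a_\ell$ | $1\le\ell\le L$ | $3\eta$ |
| $a_0$ | | $2\eta$ |
| $b$ | | $1-\eta$ |
| a uniform point of curve $c$ | $1\le c\le k$ | $\eta/2$ |

Let $\varphi$ be the sum of the coordinates along the chosen orthonormal vectors. The total weight $W$ satisfies $2k\le W=O(d)$. Each point of a curve has probability
$$p=\frac{\eta}{2MW}.$$

Put $n=m/W$, and write $N(\cdot)$ for the number of sample vectors of a given type. Call the sample *typical* if every type of weight $\omega$ occurs between $(\omega-\eta/10)n$ and $(\omega+\eta/10)n$ times. There are $O(d)$ types and $n=\Omega(\ln^2d)$. By the Chernoff bound, the sample is typical with high probability. This probability does not depend on $M$.

**Lemma 5.** *Let the sample be typical, and let $j\ge(1+\varepsilon)2m/d^2$ be an integer. Suppose that at least $(1-\varepsilon/4)k$ curves contain a point that was sampled at least $j$ times. Then some Tukey median $\tau^+$ has $\operatorname{err}(\tau^+-\tau^-)\le kp\le1/M$.*

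*Proof.* Let $s=N(a_0)+N(b)$, so that
$$(1+0.8\eta)n\le s\le(1+1.2\eta)n.$$

We first show that no nonzero $y\in\operatorname{cone}(X)$ has depth greater than $s$. We apply Lemma 4 in three cases.

- Suppose $y\cdot a_\ell>y\cdot a_{\ell'}$ for some $\ell,\ell'$. The function $x\cdot(a_\ell-a_{\ell'})$ is positive only on the type $a_\ell$ and on at most $2q$ types $e_i+a_\ell$. These account for at most $(3.1\eta+4.2q\eta)n<n$ vectors.
- Suppose all $y\cdot a_\ell$ are equal and positive. The function $x\cdot a_0$ is positive on exactly $s$ vectors.
- Suppose all $y\cdot a_\ell$ are zero. Then $y\cdot e_i>0$ for some $i$. The function $x\cdot(e_i-a_{\ell(i)})$ is positive only on the type $e_i$ and on one curve. These account for at most $(1+0.7\eta)n<s$ vectors.

Next we construct a vector of depth $s$. Let $v_c(t_c)$ be a most frequent point of curve $c$. The total number of copies of these $k$ points is at least
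$$(1-\varepsilon/4)kj\ \ge\ (1+\varepsilon/2)\frac{2mk}{d^2}\ \ge\ (1+2\eta)\frac m{2k}\ \ge\ s.$$
Define
$$z=\sum_{c=1}^k\big(v_c(t_c)-u\big)=\sum_{i=1}^{2k}z_ie_i,\qquad\sigma=\sum_iz_i,\qquad y=u+z+\sigma b.$$
Delete fewer than $s$ vectors from $X$. Some $v=v_c(t_c)$ survives, and $y-v=\sum_iz_i'e_i+\sigma b$ with $0\le z_i'\le z_i$. It remains to generate $y-v$ from the survivors.

Suppose that a copy of each of $a_0,\dots,a_L$ survives. For every $i$, a copy of $e_i$ or of $e_i+a_{\ell(i)}$ survives, because together these types occur at least $(1+1.8\eta)n>s$ times. Give that copy the coefficient $z_i'$. The sum is $\sum_iz_i'e_i+\sum_\ell\gamma_\ell a_\ell$ with $0\le\gamma_\ell\le\sigma$. Adding $(\sigma-\gamma_\ell)a_\ell$ for every $\ell$ gives $y-v$.

Otherwise, all copies of some $a_\ell$ were deleted. Since $N(a_\ell)\ge N(a_0)$, fewer than $N(b)$ other vectors were deleted. As $N(b)\le N(e_i)$ for all $i$, copies of $b$ and of every $e_i$ survive. These generate $y-v$.

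Thus $y$ has depth $s$, and $y/\varphi(y)$ is a Tukey median. Finally, let
$$f(x)=d\,(x\cdot u)-\sum_{i=1}^{2k}\frac{x\cdot e_i}{z_i}.$$
Then $f(y)=d-2k>0$, and $f\le0$ on every type that is not a curve. For $t\ne t_c$ we have
$$f(v_c(t))=d-d^{\,t-t_c}-d^{\,t_c-t}<0.$$
Hence $\nu\{f>0\}\le kp$, and Lemma 4 completes the proof. ∎

**Theorem 2.** *In each of the following cases there are distributions $\mu^\pm$ such that, with high probability, some choice of Tukey medians satisfies the stated bound.*

1. *If $m\le(\frac12-\varepsilon)d^2$ for a fixed $\varepsilon>0$, and $\delta>0$ is arbitrary, then $\operatorname{err}(\tau^+-\tau^-)\le\delta$. The bound on the probability does not depend on $\delta$.*
2. *If $m/d^2\to a\in(\frac12,\infty)$ and $1<\gamma<1+1/\lfloor2a\rfloor$ is fixed, then $\operatorname{err}(\tau^+-\tau^-)\le d^{-\gamma}$.*
3. *If $m/(d^2\ln d)\to\lambda\in[0,\infty)$ and $F(\lambda)<\beta<1$ is fixed, then $\operatorname{err}(\tau^+-\tau^-)\le\beta/d$.*

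*Proof.* In part 1 we have $(1+\varepsilon)2m/d^2<1$. A typical sample meets every curve, so Lemma 5 applies with $j=1$ and any $M\ge1/\delta$.

For the other parts, let $\pi$ be the probability that a given point of a curve is sampled at least $j$ times. Multinomial counts $N_i$ satisfy $\Pr[N_i<j\text{ for all }i\in J]\le\prod_{i\in J}\Pr[N_i<j]$ for every set $J$ of cells (Mallows, 1968). A given curve therefore has no point of multiplicity at least $j$ with probability at most $e^{-M\pi}$. By Markov's inequality, the hypothesis of Lemma 5 on the curves holds with high probability whenever $M\pi\to\infty$.

In the cases below, both $j$ and $mp$ are $O(\ln d)$. Using $j!\le e\sqrt j\,(j/e)^j$, we get for large $d$ that
$$\pi\ge\binom mjp^j(1-p)^{m-j}=(1+o(1))\,e^{-mp}\frac{(mp)^j}{j!}\ge\frac{e^{-j\,h(mp/j)}}{3\sqrt j}.\tag{2}$$

For part 2, take $j=\lfloor2a\rfloor+1$, fix $\varepsilon$ with $(1+\varepsilon)2a<j$, and let $M=\lceil d^\gamma\rceil$. Then $mp=\Theta(d^{1-\gamma})$, and (2) gives $M\pi=\Omega(d^{\gamma+j(1-\gamma)})$. This tends to infinity because $\gamma<j/(j-1)$.

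For part 3, note that $2\lambda h(\beta)<1$. Fix $\varepsilon$ so small that
$$\xi=2(1+\varepsilon)\lambda\,h\big(\beta/(1+\varepsilon)\big)<1.$$
Take $j=\lceil(1+\varepsilon)2m/d^2\rceil$, and let $M$ be the least integer for which $kp\le\beta/d$. Then $M=\Theta(d)$ and
$$mp=(\beta+o(1))\cdot\frac d{2k}\cdot\frac{2m}{d^2}.$$
If $\lambda>0$, then $j\sim2(1+\varepsilon)\lambda\ln d$, and $mp/j$ lies between $\beta/(1+\varepsilon)-o(1)$ and $\beta+o(1)$. By (2), $\pi\ge d^{-\xi-o(1)}$, so $M\pi\to\infty$.

If $\lambda=0$, the values of $d$ with $j=1$ are handled as in part 1. For the others, $mp/j$ is bounded away from $0$ and $\infty$, and $j=o(\ln d)$. Hence $\pi\ge d^{-o(1)}$, and again $M\pi\to\infty$. ∎

**Corollary 1.** *The bounds in Table 1 hold.*

*Proof.* Combine Theorems 1 and 2. The only missing bound is $G(d,m)\le1/d$, which is needed for $\lambda=\infty$. As in the simplex example of Haghighatkhah et al., let $\nu$ be uniform on the $d$ standard basis vectors, and let $\varphi$ be the sum of the coordinates. Every nonzero $y\in\operatorname{cone}(X)$ has a positive coordinate, so $\operatorname{err}(y)\le1/d$ by Lemma 4. ∎

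## C When Every Median Fails

For $A\ge1$, an *$A$-approximate Tukey median* is a point whose depth is at least $1/A$ times the maximum depth.

**Theorem 3.** *For every $A\ge1$ there is $c>0$ with the following property. If $d\ln^2d\le m\le cd^2$, then there are distributions $\mu^\pm$ on $\mathbb R^d$ such that, with high probability:*

1. *all $A$-approximate Tukey medians $\tau^\pm$ of $P^\pm$ satisfy $\operatorname{err}(\tau^+-\tau^-)\le e^{-cd^2/m}/d$;*
2. *the direction $w$ chosen by MP satisfies $\operatorname{err}(w)\ge1/(2d)$.*

We use two known facts. First, there is an absolute constant $\kappa\in(0,1]$ such that, for every $r$, some vectors $h_1,\dots,h_{2r}\in\mathbb R^r$ satisfy
$$\kappa\|\theta\|\le\sum_i|\theta\cdot h_i|\le\|\theta\|\qquad\text{for all }\theta\in\mathbb R^r\tag{3}$$
(Kashin, 1977). Equivalently, the set $\{\sum_i\gamma_ih_i:|\gamma_i|\le1\}$ contains the ball of radius $\kappa$ about the origin and lies in the unit ball.

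Second, there is an absolute constant $c_0>0$ such that, for $t\le c_0r$, independent uniform vectors $\zeta_1,\dots,\zeta_t\in\{-1,1\}^r$ satisfy
$$\tfrac12\sqrt r\,\|\omega\|\le\Big\|\sum_j\omega_j\zeta_j\Big\|\le2\sqrt r\,\|\omega\|\qquad\text{for all }\omega\in\mathbb R^t\tag{4}$$
with probability at least $1-2e^{-c_0r}$ (Vershynin, 2012, Theorem 5.39).

*Proof of Theorem 3.* Let $g=\lceil A(300/\kappa)^2\rceil$ and $r=\lfloor(d-1)/(2g+1)\rfloor$. Identify an $r$-dimensional subspace of $\mathbb R^d$ with $\mathbb R^r$, and choose $h_1,\dots,h_{2r}$ in it as in (3). Orthogonal to this subspace, choose orthonormal vectors $u$ and $a_{\ell,i}$ for $1\le\ell\le g$ and $1\le i\le2r$. Put
$$W=4gr+g+1,\qquad n=m/W,\qquad R=8\sqrt{2gn/r}.$$
For large $d$ we have $d\le W\le2d$ and $r\ge d/(3g)$. The distribution $\nu$ gives probability $1/W$ to each of the following types:

- the *helpers* $a_{\ell,i}+h_i$ and $a_{\ell,i}-h_i$ of group $\ell$, for all $\ell$ and $i$;
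- the *carrier* $u-\sum_ia_{\ell,i}+R\zeta$ of group $\ell$, for all $\ell$, where $\zeta\in\{-1,1\}^r$ is uniform;
- the vector $u$.

Let $\varphi(x)=\sum_{\ell,i}x\cdot a_{\ell,i}+\Phi\,(x\cdot u)$, where $\Phi>2r$ is chosen at the end. Define $\mu^\pm$ as in Appendix B. The only approximate median of $P^-$ is the origin.

With high probability, every type occurs between $n/2$ and $2n$ times. The number $t$ of sampled carriers then lies between $gn/2$ and $2gn$. If $c$ is small enough, then $t\le c_0r$, so their sign vectors $\zeta_1,\dots,\zeta_t$ satisfy (4) with high probability. We assume both events from now on.

*A deep point exists.* Let $\bar\zeta$ be the mean of the $\zeta_j$, and let $y^*=u+R\bar\zeta$. Delete at most $4An$ vectors. At most $8A$ groups lose all copies of one of their helper types. Set aside the carriers of these groups as well. The number $t'$ of remaining carriers satisfies $t-t'\le20An\le t/2$. Let $\bar\zeta'$ be the mean of their sign vectors. By (4),
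$$R\,\|\bar\zeta-\bar\zeta'\|\le2R\sqrt r\,\sqrt{\frac1{t'}-\frac1t}\le2R\sqrt r\,\sqrt{\frac{160A}{g^2n}}=16\sqrt{\frac{320A}g}\le\kappa.$$
By (3), $R(\bar\zeta-\bar\zeta')=\sum_i\gamma_ih_i$ for some $|\gamma_i|\le1$.

Give each remaining carrier the coefficient $1/t'$, and let $\Omega_\ell$ be the sum of these coefficients in group $\ell$. If $\Omega_\ell>0$, give a surviving copy of $a_{\ell,i}\pm h_i$ the coefficient $\Omega_\ell(1\pm\gamma_i)/2$. The vectors $a_{\ell,i}$ cancel, and the sum is
$$u+R\bar\zeta'+\sum_i\gamma_ih_i=y^*.$$
So $y^*$ has depth greater than $4An$. Every $A$-approximate median of $P^+$ therefore has depth greater than $4n$.

*Every deep point fails.* Let $y$ have depth greater than $4n$. The function $x\cdot a_{\ell,i}$ is positive on at most $4n$ sample vectors, so Lemma 4 gives
$$y\cdot a_{\ell,i}\le0\qquad\text{for all }\ell,i.\tag{5}$$
There are at most $2n$ copies of $u$, so $y$ is a nonnegative combination of helpers and carriers alone. Let $\omega_1,\dots,\omega_t$ be the coefficients of the carriers. By (5), for each $\ell$ and $i$, the total coefficient of $a_{\ell,i}\pm h_i$ is at most the total coefficient of the carriers of group $\ell$. In particular $\sum_j\omega_j>0$, and we scale $y$ so that $y\cdot u=\sum_j\omega_j=1$.

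The component of $y$ in $\mathbb R^r$ is then
$$z=R\sum_j\omega_j\zeta_j+\sum_i\gamma_ih_i\qquad\text{for some }|\gamma_i|\le1.$$
Since $\|\omega\|\ge t^{-1/2}$, (3) and (4) give $\|z\|\ge\frac R2\sqrt{r/t}-1\ge3$. Let $\theta=z/\|z\|$ and
$$f(x)=\theta\cdot x-\sum_{\ell,i}|\theta\cdot h_i|\,(x\cdot a_{\ell,i})-2\,(x\cdot u).$$
By (5), $f(y)\ge\|z\|-2>0$. We have $f\le0$ on all helpers and on $u$. On a carrier with sign vector $\zeta$, (3) gives $f\le R\,\theta\cdot\zeta-1$. Lemma 4 and Hoeffding's inequality for a fresh $\zeta$ now yield
$$\operatorname{err}(y)\le\frac gW\,e^{-1/(2R^2)}\le\frac gd\exp\Big(-\frac{d^2}{768g^2m}\Big).$$
For $m\le cd^2$ and $c$ small enough in terms of $g$, this is at most $e^{-cd^2/m}/d$. This proves part 1 for every $\Phi>2r$.

*The mean succeeds.* Let $V$ be the span of $\mathbb R^r$ and the $a_{\ell,i}$. By (3), the helpers span $V$. Since $\varphi=1$ on helpers and $\varphi=\Phi-2r$ on carriers, the sum of the points of $P^+$ equals
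$$(\text{sum of the sampled helpers})+(\text{a positive multiple of }u)+\frac v{\Phi-2r},$$
where $v\in V$ and $\|v\|\le m(\sqrt{2r}+R\sqrt r)$. Choose $\Phi$ so large that, for every such $v$, the last term is a combination of the helper types with coefficients in $[-1,1]$. This choice does not depend on the sample.

Each helper type occurs at least once, so the sum lies in the cone of the helpers and $u$. The mean of $P^+$ is therefore a convex combination of points that each have $\mu^+$-probability at least $1/W$. Every closed halfspace containing the mean contains one of them. Lemma 1 gives $\operatorname{err}(w)\ge1/W\ge1/(2d)$. ∎
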